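\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}_N}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sech}{\operatorname{sech}}
\allowdisplaybreaks

\title[Sharp Limits of Interaction Order Estimation]{Sharp Limits of Interaction Order Estimation in Tensor Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how well the interaction order $p$ and the inverse temperature $\beta$ of a tensor Ising model on $N$ nodes can be recovered from one observation. Mukherjee showed that in the Curie-Weiss and dense Erd\H{o}s-R\'enyi models, parameters with the same limiting magnetization cannot be consistently told apart. We determine the optimal error probability, up to a constant factor in the exponent, for a class of tensors that contains all dense tensors and inhomogeneous random hypergraphs of degree much larger than $\log N$. This gives a necessary and sufficient condition for telling two parameters apart, at high and low temperature, whenever their mean-field optimizers are non-degenerate and unique up to sign. For Erd\H{o}s-R\'enyi hypergraphs of any diverging degree, the transition occurs at order $N^2$ hyperedges. We find the exact error exponent below this threshold, and the exact limiting error at and above it. For known $\beta$, we prove that Mukherjee's exceptional set of temperatures is empty, which answers his open problem.
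\end{abstract}

\maketitle

\section{Introduction}
Tensor Ising models describe binary network data in which the nodes interact in groups. They appear in statistical physics as $p$-spin ferromagnets, and in statistics as models of peer-group effects \cite{MSB}. Suppose that for each candidate order $p\ge2$ we are given a tensor $\bm J^{(p)}=(J_e)_{e\in[N]^p}$, and write $x_e:=x_{i_1}\cdots x_{i_p}$ for $e=(i_1,\ldots,i_p)$. We observe one sample $\bm X$ from
\begin{equation}\label{model}
\p_{\beta,p}(\bm x):=\frac{e^{\beta F_p(\bm x)}}{Z_N(\beta,p)},\qquad F_p(\bm x):=\sum_{e\in[N]^p}J_ex_e,\qquad \bm x\in\{-1,1\}^N,
\end{equation}
and wish to recover $\beta>0$ and $p$. The choice $J_e=N^{1-p}$ is the Curie-Weiss model.

Most of the literature takes the order as known. Estimation of $\beta$ is treated in \cite{Chatterjee} for $p=2$ and in \cite{MSB,MSGM} for $p\ge3$. For $p=2$, Dagan et al.\ \cite{DDDK} bound the one-sample estimation error in Frobenius norm, with lower bounds at high temperature, and inference on dense regular graphs and inhomogeneous random graphs is developed in \cite{XM,MBCB}. Ghosal and Mukherjee \cite{GM} used contiguity to show that $\beta$ and an external field cannot be estimated together on dense Erd\H{o}s-R\'enyi graphs. For cubic tensors, Mukherjee, Sen and Wu \cite{MSW} recently gave conditions under which the pseudolikelihood estimator of these two parameters is consistent or ill-conditioned.

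The problem of estimating $p$ was raised by Mukherjee \cite{M}, whose work is the closest to ours. He proved that in the Curie-Weiss model, $(\beta,p)$ has no consistent estimator on a set $\Theta_m$ of two or more parameters sharing the limiting magnetization $m$. He extended this to Erd\H{o}s-R\'enyi tensors with fixed edge probability. His argument shows that a single product measure is contiguous to all the models in $\Theta_m$. It leaves open how large the error must be, and for which tensors the obstruction persists.

We answer both questions for tensors that are suitably close to a dense tensor, which may have any structure and any signs. For dense tensors, and for random hypergraphs sampled from them with degree much larger than $\log N$, Theorem \ref{main} says that the smallest error in deciding between $(\beta,p)$ and $(\gamma,q)$ satisfies
$$\log(1/\err)\asymp 1+\rho_N^2+\tau_p^2+\tau_q^2 .$$
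Here $\rho_N$ is the Euclidean distance between the two mean-field magnetization profiles, which are assumed non-degenerate and unique up to sign, and $\tau_p$ is a Frobenius norm of $\bm J^{(p)}$. The impossibility results on $\Theta_m$ in \cite{M} fall under the case $\rho_N=0$, $\tau_p+\tau_q=O(1)$. When the right-hand side diverges, contiguity is no longer available. We instead confine both models to a common phase, prove a Poincar\'e inequality there, and interpolate between them. For Erd\H{o}s-R\'enyi hypergraphs, Theorem \ref{er} gives exact asymptotics.

When $\beta$ is known, it is shown in \cite{M} that $p$ is estimable on the low-temperature side of a threshold, provided that $\beta$ avoids a countable exceptional set. Describing that set was posed as an open problem. Theorem \ref{known} shows that it is empty.

\section{The Limits of Jointly Estimating $(\beta,p)$}
We identify a function $g$ on $\{-1,1\}^N$ with its multilinear polynomial $\sum_S\hat g(S)\prod_{i\in S}x_i$. The partial derivatives of this polynomial are denoted by $\partial_ig$ and $\partial_{ij}g$, and $\nabla^kg$ is the array of all those of order $k$. They satisfy
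\begin{equation}\label{prod}
\partial_i(gh)=g\,\partial_ih+h\,\partial_ig-2x_i\,\partial_ig\,\partial_ih .
\end{equation}
Ordinary derivatives of a smooth function on $[-1,1]^N$ are denoted by $D$ and $D^2$. We write $|\cdot|$ for the Euclidean norm of an array and $\|\cdot\|$ for the operator norm. Throughout, the parameters are fixed, $N$ is large, and the constants $c,C>0$ do not depend on $N$.

Call $\bm J^{(p)}$ \textit{quasi-dense} if $\max_i\sum_{e\ni i}|J_e|=O(1)$ and there is a symmetric tensor $\bm W^{(p)}$ with entries $O(N^{1-p})$, its \textit{kernel}, such that $G_p(\bm y):=\sum_eW_ey_e$ and $R_p:=F_p-G_p$ satisfy
\begin{equation}\label{qd}
\max_{\bm x\in\{-1,1\}^N}\left\{\frac{|R_p(\bm x)|}{N}+\frac{|\nabla R_p(\bm x)|}{\sqrt N}+\|\nabla^2R_p(\bm x)\|\right\}\longrightarrow0 .
\end{equation}
Every \textit{dense} tensor, meaning one with entries $O(N^{1-p})$, is quasi-dense with $R_p=0$. Sparse examples are given in Proposition \ref{random}. We put $\tau_p^2:=\sum_{|S|=p}\hat F_p(S)^2$.

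Let $I(y):=\frac12\{(1+y)\log(1+y)+(1-y)\log(1-y)\}$, and for $\theta=(\beta,p)$ define
$$\mathcal H_\theta(\bm y):=\beta G_p(\bm y)-\sum_{i=1}^NI(y_i),\qquad \bm y\in[-1,1]^N .$$
We say that $\theta$ is \textit{stable}, with \textit{profile} $\bm m=\bm m_N$, if either $\bm m=0$ or $|\bm m|^2\ge cN$, and
\begin{equation}\label{stable}
\mathcal H_\theta(\bm y)\le\mathcal H_\theta(\bm m)-c\operatorname{dist}(\bm y,\mathcal M_\theta)^2\quad\text{for all }\bm y\in[-1,1]^N,
\end{equation}
where $\mathcal M_\theta:=\{\bm m\}$ for odd $p$ and $\mathcal M_\theta:=\{\pm\bm m\}$ for even $p$. Let $\Q_{\bm m}$ be the product measure with mean $\bm m$. We say that $\theta$ is \textit{balanced} if $\Var_{\Q_{\bm m}}(R_p)=O(1+\tau_p^2)$. This is automatic for dense tensors.

For a finite set $\mathcal T$ of parameters, the smallest average error probability of an estimator is
$$\err(\mathcal T):=1-\frac1{|\mathcal T|}\sum_{\bm x}\max_{\theta\in\mathcal T}\p_\theta(\bm x).$$
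For two points, this is $\err(\theta,\theta')=\frac12\sum_{\bm x}\min\{\p_\theta(\bm x),\p_{\theta'}(\bm x)\}$. Given stable $\theta=(\beta,p)$ and $\theta'=(\gamma,q)$, choose their profiles $\bm m,\bm m'$ so that
$$\rho_N:=\operatorname{dist}(\mathcal M_\theta,\mathcal M_{\theta'})=|\bm m-\bm m'| ,$$
and set
$$\Omega:=\{\bm x:\langle\bm x,\bm m\rangle\ge0\},\qquad \Delta_N:=\e_\theta\left[\,|\beta\nabla F_p(\bm X)-\gamma\nabla F_q(\bm X)|^2\;\middle|\;\bm X\in\Omega\right].$$

\begin{theorem}\label{main}
Suppose that the tensors are quasi-dense, and that $\theta\ne\theta'$ are stable.
\begin{enumerate}
\item[(a)] If $\rho_N=o(\sqrt N)$, then $\log(1/\err(\theta,\theta'))\asymp1+\Delta_N$. If $\rho_N\asymp\sqrt N$, then $\log(1/\err(\theta,\theta'))\asymp N$.
\item[(b)] If $\theta$ and $\theta'$ are balanced, then
$$\log\frac1{\err(\theta,\theta')}\asymp1+\rho_N^2+\tau_p^2+\tau_q^2 .$$
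\item[(c)] On a finite or countable set of stable, balanced parameters, a consistent estimator of $(\beta,p)$ exists if and only if $\rho_N+\tau_p+\tau_q\to\infty$ for every two distinct points of the set.
\end{enumerate}
\end{theorem}

The proof rests on four lemmas. Call $U:\{-1,1\}^N\to\mathbb R$ \textit{tame} if $|\partial_iU|+\sum_j|\partial_{ij}U|\le C$ for all $i$ and $\bm x$. Put $\xi_i:=x_i-\tanh\partial_iU$. For a vector $\bm u$ of functions such that $u_i$ does not depend on $x_i$, let $\delta(\bm u):=\sum_i\xi_iu_i$. Part (a) below is a discrete form of the classical $L^2$ bound for the Skorokhod integral, and is related to the score estimate of \cite{Chatterjee}.

\begin{lemma}\label{ibp}
Let $U$ be tame, and take expectations under the measure proportional to $e^U$.
\begin{enumerate}
\item[(a)] $\e\,\delta(\bm u)^2\le C\,\e(|\bm u|^2+|\nabla\bm u|^2)$.
\item[(b)] If $g$ has bounded degree and $b(g)^2:=\sum_{k\ge1}|\nabla^kg|^2$, then $\e\,b(g)^2\le C\,\e|\nabla g|^2$ and $\e|\nabla g|^2\le C\Var(g)$.
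\end{enumerate}
\end{lemma}

\begin{proof}
Let $w_i:=\sech^2\partial_iU\in[c,1]$ and $B_{ij}:=|\partial_{ij}U|$. Conditioning on all spins but the $i$-th gives, for every $\varphi$,
\begin{equation}\label{parts}
\e[\xi_iu_i\varphi]=\e[w_iu_i\,\partial_i\varphi].
\end{equation}
For $i\neq j$ we have $|\partial_i\xi_j|,|\partial_jw_i|\le B_{ij}$. Hence \eqref{prod} and \eqref{parts} give
$$\e[\xi_iu_i\xi_ju_j]\le\e[w_iu_i\xi_j\partial_iu_j]+C\,\e\big[B_{ij}|u_i|(|u_j|+|\partial_iu_j|)\big].$$
Since $\partial_iu_j$ does not depend on $x_j$, the first term on the right equals
$$\e[w_j\,\partial_iu_j\,\partial_j(w_iu_i)]\le C\,\e\big[|\partial_iu_j|(|\partial_ju_i|+B_{ij}|u_i|)\big].$$
Sum over $i\ne j$ by the Cauchy-Schwarz inequality, using $\|B\|\le C$ and $\sum_jB_{ij}^2\le C$. The terms with $i=j$ contribute at most $\e|\bm u|^2$, so (a) follows.

For (b), let $a_0^2:=\Var(g)$ and $a_k^2:=\e|\nabla^kg|^2$ for $k\ge1$. By \eqref{parts}, $c\,\e|\nabla v|^2\le\e[v\,\delta(\nabla v)]$ for every $v$. Apply this to $v=g-\e g$ if $k=0$, and sum it over the entries $v$ of $\nabla^kg$ if $k\ge1$. By (a), we get $a_{k+1}^2\le Ca_k(a_{k+1}+a_{k+2})$. Since $a_k=0$ for $k>\deg g$, downward induction gives $a_{k+1}\le Ca_k$ for all $k\ge0$.
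\end{proof}

Now fix stable $\theta$ and $\theta'$. Since $I'(\pm1)=\pm\infty$, the profiles are interior maximizers. Thus $\tanh^{-1}\bm m=\beta DG_p(\bm m)$ coordinatewise and $\max_i|m_i|\le1-c$, and likewise for $\bm m'$. We work with the four Hamiltonians
$$f:=\beta F_p,\qquad f':=\gamma F_q,\qquad \ell(\bm x):=\langle\tanh^{-1}\bm m,\bm x\rangle,\qquad \ell'(\bm x):=\langle\tanh^{-1}\bm m',\bm x\rangle,$$
and the set $\mathcal C$ of their convex combinations. For $h\in\mathcal C$, let $\p_h\propto e^h$, so that $\p_\ell=\Q_{\bm m}$. Let $\bar h$ be the same combination with $G_p,G_q$ in place of $F_p,F_q$.

Write $\mathsf W_p$ for $\bm W^{(p)}$ viewed as an $N\times N^{p-1}$ matrix, and define
$$K:=N^{p-2}\mathsf W_p\mathsf W_p^\top+N^{q-2}\mathsf W_q\mathsf W_q^\top+\frac{\bm m\bm m^\top+\bm m'\bm m'^\top}{N},\qquad |\bm u|_K^2:=\bm u^\top K\bm u .$$
The entries of $K$ are $O(1/N)$, so $\|K\|\le\operatorname{tr}K=O(1)$. By the Cauchy-Schwarz inequality, the multilinear form of $\bm W^{(p)}$ at $(\bm u,\bm v_2,\ldots,\bm v_p)$ is at most $N^{1-p/2}|\bm u|_K\prod_j|\bm v_j|$ in absolute value, and similarly for $q$. Therefore, for $h\in\mathcal C$, $\bm x,\bm y\in[-1,1]^N$ and $\bm u\in\mathbb R^N$,
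\begin{equation}\label{lip}
\begin{gathered}
\frac{|\bar h(\bm x)-\bar h(\bm y)|}{\sqrt N}+|D\bar h(\bm x)-D\bar h(\bm y)|+\sqrt N\,\|D^2\bar h(\bm x)-D^2\bar h(\bm y)\|\le C|\bm x-\bm y|_K,\\
|D^2\bar h(\bm x)\bm u|\le C|\bm u|_K .
\end{gathered}
\end{equation}
The next lemma uses the covering argument familiar from nonlinear large deviations \cite{CD}.

\begin{lemma}\label{conc}
For $h=f,f',\ell,\ell'$, let $\mathcal M_h$ be $\mathcal M_\theta,\mathcal M_{\theta'},\{\bm m\},\{\bm m'\}$, respectively. For every $\eta>0$, there is $c>0$ such that
$$\p_h\Big(\min_{\bm y\in\mathcal M_h}|\bm X-\bm y|_K>\eta\sqrt N\Big)\le e^{-cN}.$$
\end{lemma}

\begin{proof}
The function $\mathcal H(\bm y):=\bar h(\bm y)-\sum_iI(y_i)$ decreases quadratically away from $\mathcal M_h$, by \eqref{stable} for $f,f'$ and by $I''\ge1$ for $\ell,\ell'$. Only $O(\varepsilon^{-2})$ eigenvalues of $K$ exceed $\varepsilon^2$. A grid in the span of their eigenvectors therefore divides $[-1,1]^N$ into $O_\varepsilon(1)$ convex cells of $K$-diameter at most $C\varepsilon\sqrt N$.

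Let $\bm y$ be the average of the spin configurations in a cell. It lies in the cell, and by subadditivity of entropy the cell contains at most $2^Ne^{-\sum_iI(y_i)}$ configurations. By \eqref{qd} and \eqref{lip}, the cell contributes at most $\exp\{\mathcal H(\bm y)+C\varepsilon N+o(N)\}$ to $2^{-N}\sum_{\bm x}e^{h(\bm x)}$. The whole sum is at least $\exp\{\max\mathcal H-o(N)\}$. This follows from the Gibbs variational principle, because $\e_{\Q_{\bm z}}|\bm X-\bm z|_K^2\le\operatorname{tr}K$ for every $\bm z$. For small $\varepsilon$, each cell meeting the event in the lemma thus has probability at most $\exp\{-c\eta^2N+C\varepsilon N+o(N)\}$, which is exponentially small.
\end{proof}

The measures $\p_h$ may have several stable or metastable phases, so they need not satisfy a Poincar\'e inequality with a bounded constant. The key lemma removes all phases but one, with a single penalty that works for every $h\in\mathcal C$. Its proof uses the discrete Bochner method of Boudou, Caputo, Dai Pra and Posta \cite{BCDP}. For Poincar\'e inequalities under a small Hessian, and within a phase of a $2$-spin model, see \cite{AJKPV} and \cite{PS}. Write $\bm X^+:=\bm X$ if $\bm X\in\Omega$, and $\bm X^+:=-\bm X$ otherwise.

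\begin{lemma}\label{poinc}
Suppose that $\rho_N=o(\sqrt N)$. There is a tame $\Pi\ge0$ such that the probability measures $\mu_h\propto e^{h-\Pi}$ have the following properties.
\begin{enumerate}
\item[(a)] $\Var_{\mu_h}(\varphi)\le C\,\e_{\mu_h}|\nabla\varphi|^2$ for all $h\in\mathcal C$ and all $\varphi$.
\item[(b)] For $h=f,f'$, we have $\mu_h\le3\p_h$, and both $\p_h(\cdot\mid\Omega)$ and the law of $\bm X^+$ under $\p_h$ are within $e^{-cN}$ of $\mu_h$ in total variation. For $h=\ell,\ell'$, the measure $\p_h$ is within $e^{-cN}$ of $\mu_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{lip}, we can fix $A>0$ such that $D^2\bar h\preceq\frac12\Id+2AK$ on $[-1,1]^N$ for all $h\in\mathcal C$. Let $\eta>0$ be a small constant. Take a smooth convex $\psi$ with $\psi=0$ on $[0,\eta^2]$ and $\psi'=A$ on $[4\eta^2,\infty)$, and put
$$s(\bm x):=|\bm x-\bm m|_K^2/N,\qquad \Pi(\bm x):=N\psi(s(\bm x)).$$
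The ordinary partial derivatives of $\Pi$ and $\bar h$ of order $k=1,2,3$ are $O(N^{1-k})$, so $\Pi$ is tame. Moreover,
\begin{equation}\label{pen}
D\Pi=2\psi'(s)K(\bm x-\bm m),\qquad D^2\Pi=2\psi'(s)K+\frac{4\psi''(s)}NK(\bm x-\bm m)(\bm x-\bm m)^\top K .
\end{equation}

We first check (b). The penalty vanishes on $\mathcal B:=\{s\le\eta^2\}$, and $|\langle\bm x-\bm m,\bm m\rangle|\le N\sqrt{s(\bm x)}$. If $\bm m=0$, then $\bm m'=0$ and $\Omega$ is the whole space. Otherwise $|\bm m|^2\ge cN$, and for small $\eta$ we have $\mathcal B\subset\Omega$, $-\mathcal B\subset\Omega^c$, and $\Pi\ge cN$ on $-\mathcal B$. By Lemma \ref{conc}, $\p_h(\mathcal B)\ge1-e^{-cN}$ if $\mathcal M_h$ is a single point. If it has two points, then $\p_h$ is symmetric and gives probability at least $1-e^{-cN}$ to $\mathcal B\cup-\mathcal B$. These facts give (b).

For (a), fix $h\in\mathcal C$ and let
$$U:=h-\Pi,\qquad M:=D^2(\bar h-\Pi),\qquad \Sigma:=\operatorname{diag}(\sech\partial_iU).$$
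The function $U$ is tame. By \eqref{qd} and the bounds on the derivatives, uniformly in $\bm x$ and $h$,
\begin{equation}\label{approx}
|\nabla U-D(\bar h-\Pi)|=o(\sqrt N),\qquad \|\nabla^2U-M\|=o(1),\qquad \max_{i,j}|\partial_{ij}U|=o(1).
\end{equation}
We claim that there is $c_0>0$ such that, for small $\eta$,
\begin{equation}\label{curv}
\Sigma M\Sigma\preceq(1-c_0)\Id\quad\text{at every }\bm x\in\{-1,1\}^N .
\end{equation}
If $s(\bm x)\ge4\eta^2$, then $M\preceq\frac12\Id$ by \eqref{pen} and the choice of $A$, which suffices.

Suppose that $s(\bm x)<4\eta^2$, and let $\Sigma_0:=\operatorname{diag}(\sqrt{1-m_i^2})$. Since $\rho_N=o(\sqrt N)$, we have $|D\bar h(\bm m)-\tanh^{-1}\bm m|=o(\sqrt N)$. So \eqref{lip}, \eqref{pen} and \eqref{approx} give $|\Sigma-\Sigma_0|\le(C\eta+o(1))\sqrt N$, with $C$ independent of $\eta$. The rows of $D^2\bar h$ have norm $O(N^{-1/2})$, whence $\|(\Sigma-\Sigma_0)D^2\bar h\|\le C\eta+o(1)$. Using $D^2\Pi\succeq0$ and \eqref{lip}, we obtain
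$$\Sigma M\Sigma\preceq\Sigma_0D^2\bar h(\bm m)\Sigma_0+(C\eta+o(1))\Id .$$
It remains to bound the first term by $(1-c)\Id$, and by linearity it is enough to do so for $h=f,f',\ell,\ell'$. For $h=f$, condition \eqref{stable} gives $D^2\bar f(\bm m)\preceq\Sigma_0^{-2}-2c\,\Id$, and $\Sigma_0\succeq c\,\Id$. For $h=f'$, the same argument applies at $\bm m'$, and moving from $\bm m'$ to $\bm m$ costs $o(1)$ by the estimates just used. For $h=\ell,\ell'$, the term is zero. This proves \eqref{curv}.

Now take expectations under $\mu_h$. Put $c_i:=e^{-x_i\partial_iU}$ and $\mathcal L\varphi:=\sum_ic_ix_i\partial_i\varphi$. Given the other spins, $c_i$ has mean $\sech\partial_iU$ and second moment $1$. The product $\mu_h(\bm x)c_i(\bm x)$ does not depend on $x_i$. Hence $\mathcal L$ is self-adjoint, with
\begin{equation}\label{dir}
\e[\varphi\mathcal L\varphi]=\sum_i\e[c_i(\partial_i\varphi)^2]\le\e|\nabla\varphi|^2 .
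\end{equation}
For $i\ne j$, let $r_{ij}:=c_ic_je^{x_ix_j\partial_{ij}U}\ge c$. The product $\mu_hr_{ij}$ depends on neither $x_i$ nor $x_j$. Averaging over these two spins gives $\e[r_{ij}x_ix_j\partial_i\varphi\,\partial_j\varphi]=\e[r_{ij}(\partial_{ij}\varphi)^2]$. With $y_i:=c_i\partial_i\varphi$, expanding the square therefore yields
\begin{align}
\e(\mathcal L\varphi)^2&=\e|\bm y|^2-\sum_{i\ne j}\e\big[y_iy_jx_ix_j(e^{x_ix_j\partial_{ij}U}-1)\big]+\sum_{i\ne j}\e[r_{ij}(\partial_{ij}\varphi)^2]\notag\\
&\ge(1-o(1))\,\e|\nabla\varphi|^2-\e[\bm y^\top M\bm y]+c\,\e|\nabla^2\varphi|^2.\label{boch}
\end{align}
Here we used \eqref{approx}, $\max_i\sum_j(\partial_{ij}U)^2=o(1)$, and $\e|\bm y|^2=\e|\nabla\varphi|^2$.

To apply \eqref{curv}, write $\bm y=\Sigma\nabla\varphi-\bm z$, where $z_i=\xi_iu_i$ and $u_i:=\sinh(\partial_iU)\,\partial_i\varphi$. By \eqref{lip} and \eqref{pen}, $|M\bm z|\le C|\bm z|_K$. Applying Lemma \ref{ibp}(a) to each coordinate of $K^{1/2}\bm z$ gives
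$$\e|\bm z|_K^2\le C\sum_iK_{ii}\,\e(u_i^2+|\nabla u_i|^2)\le\frac CN\,\e(|\nabla\varphi|^2+|\nabla^2\varphi|^2).$$
Since $\bm y^\top M\bm y=\nabla\varphi^\top\Sigma M\Sigma\nabla\varphi-\langle M\bm z,\bm y+\Sigma\nabla\varphi\rangle$, it follows that
$$\e[\bm y^\top M\bm y]\le(1-c_0)\,\e|\nabla\varphi|^2+CN^{-1/2}\,\e(|\nabla\varphi|^2+|\nabla^2\varphi|^2).$$
Together with \eqref{dir} and \eqref{boch}, this shows that $\e(\mathcal L\varphi)^2\ge\frac{c_0}2\e[\varphi\mathcal L\varphi]$. The operator $\mathcal L$ is non-negative and vanishes only on constants, so all its other eigenvalues are at least $c_0/2$. Now \eqref{dir} gives (a).
\end{proof}

For $h_0,h_1\in\mathcal C$, define $\Gamma(h_0,h_1):=\{\e_{\mu_{h_0}}b(h_1-h_0)^2\}^{1/2}$. The bound on the row sums gives $b(h_1-h_0)^2=O(N)$. The last lemma shows that $\Gamma$ behaves like a metric and controls the testing error.

\begin{lemma}\label{compare}
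Suppose that $\rho_N=o(\sqrt N)$, and let $h_0,h_1,h_2\in\mathcal C$ and $\Gamma:=\Gamma(h_0,h_1)$. Then $\Gamma(h_1,h_0)\asymp\Gamma$, $\Gamma(h_0,h_2)\le C\Gamma+\Gamma(h_1,h_2)$, and
$$\tfrac12e^{-C\Gamma^2}\le\sum_{\bm x}\min\{\mu_{h_0}(\bm x),\mu_{h_1}(\bm x)\}\le e^{-c\Gamma^2}.$$
\end{lemma}

\begin{proof}
Let $g:=h_1-h_0$, and let the subscript $t\in[0,1]$ refer to $\mu_{h_0+tg}$. Let $v$ be any difference of two elements of $\mathcal C$, and put $\|v\|_t^2:=\e_tb(v)^2$. For $k\ge1$, the matrix with rows $\partial_i\nabla^kv$ has bounded absolute row and column sums, and hence bounded operator norm. By \eqref{prod},
$$\partial_i|\nabla^kv|^2=2\langle\nabla^kv,\partial_i\nabla^kv\rangle-2x_i|\partial_i\nabla^kv|^2,$$
so $|\nabla(b(v)^2)|\le Cb(v)$. Lemma \ref{poinc}(a) now gives
$$\Big|\frac{d}{dt}\|v\|_t^2\Big|=\big|\operatorname{Cov}_t(b(v)^2,g)\big|\le C\|v\|_t\|g\|_t .$$
Taking $v=g$ shows that $\|g\|_t\asymp\Gamma$ for all $t$. Taking $v=h_2-h_1$ then shows that $\|v\|_0\le\|v\|_1+C\Gamma$. The first two claims follow.

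Next let $\Psi(t):=\log\e_0e^{tg}$. By Lemma \ref{ibp}(b) and Lemma \ref{poinc}(a), $\Psi''(t)=\Var_t(g)\asymp\|g\|_t^2\asymp\Gamma^2$. The affinity $a:=\sum_{\bm x}\sqrt{\mu_{h_0}(\bm x)\mu_{h_1}(\bm x)}$ therefore satisfies
$$-\log a=\tfrac12\{\Psi(0)+\Psi(1)\}-\Psi(\tfrac12)\asymp\Gamma^2 .$$
The sum of minima lies between $a^2/2$ and $a$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Suppose that $\rho_N\asymp\sqrt N$. For $\bm u=\bm m\pm\bm m'$ we have $|\bm u|^2\le2\sqrt N|\bm u|_K$, so $\mathcal M_\theta$ and $\mathcal M_{\theta'}$ are at $K$-distance at least $c\sqrt N$. Lemma \ref{conc} then gives a test with error at most $e^{-cN}$. Conversely, every configuration has probability at least $e^{-CN}$ under both models.

Suppose that $\rho_N=o(\sqrt N)$. Since a test may be based on $\bm X^+$, Lemma \ref{poinc}(b) gives
$$\frac13\sum_{\bm x}\min\{\mu_f,\mu_{f'}\}\le2\err(\theta,\theta')\le\sum_{\bm x}\min\{\mu_f,\mu_{f'}\}+2e^{-cN}.$$
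Recall that $\err(\theta,\theta')\le\frac12$ and $\Gamma(f,f')^2=O(N)$. Lemma \ref{compare} thus yields
\begin{equation}\label{errgamma}
\log(1/\err(\theta,\theta'))\asymp1+\Gamma(f,f')^2 .
\end{equation}
By Lemma \ref{ibp}(b) and Lemma \ref{poinc}(b), $\Gamma(f,f')^2\asymp\e_{\mu_f}|\nabla(f-f')|^2=\Delta_N+o(1)$.

(b) By passing to subsequences, we may assume that one of the two cases in (a) holds. The case $\rho_N\asymp\sqrt N$ is immediate, since $\tau_p^2+\tau_q^2=O(N)$. In the other case, the Efron-Stein inequality, the identity $D\bar f(\bm m)=D\ell$ and \eqref{lip} give
$$\Var_{\Q_{\bm m}}(\bar f-\ell)\le\e_{\Q_{\bm m}}|\nabla(\bar f-\ell)|^2\le C\,\e_{\Q_{\bm m}}|\bm X-\bm m|_K^2+O(1/N)=O(1).$$
Since $\theta$ and $\theta'$ are balanced, Lemma \ref{ibp}(b) and Lemma \ref{poinc}(b) now show that
$$\Gamma(\ell,f)\le C(1+\tau_p),\qquad\Gamma(\ell',f')\le C(1+\tau_q).$$
Also $\Gamma(\ell,\ell')=|\tanh^{-1}\bm m-\tanh^{-1}\bm m'|\asymp\rho_N$. Writing $\Gamma:=\Gamma(f,f')$, we obtain $\Gamma\le C(1+\rho_N+\tau_p+\tau_q)$ from Lemma \ref{compare}.

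For the reverse inequality, we may assume that $p\le q$. If $\deg g\le k$, then $b(g)^2\ge\sum_{|S|=k}\hat g(S)^2$ everywhere. Applied to $f'-f$, this gives $\tau_q\le C\Gamma$; when $p=q$ we use $\beta\ne\gamma$. Applied to $f-\ell'$, it gives
$$\tau_p\le C\,\Gamma(f,\ell'),\qquad\text{where}\qquad\Gamma(f,\ell')\le C\Gamma+\Gamma(f',\ell')\le C(1+\Gamma).$$
Finally, $\rho_N\asymp\Gamma(\ell,\ell')\le C\,\Gamma(\ell,f)+\Gamma(f,\ell')\le C(1+\Gamma)$. Part (b) follows from \eqref{errgamma}.

(c) A consistent estimator gives a consistent test between any two points, so the condition is necessary by (b). Conversely, enumerate the set, and let $n_N\to\infty$ so slowly that the sum of $\err(\theta,\theta')$ over all pairs among the first $n_N$ points tends to zero. The maximum likelihood estimator over these points is consistent, by a union bound.
\end{proof}

For dense tensors $\tau_p=O(1)$. Hence, whatever their structure, two stable parameters can be told apart if and only if $\rho_N\to\infty$. To relate this to \cite{M}, put $H_{\beta,p}(y):=\beta y^p-I(y)$, and for $m\in[0,1)$ let
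$$\Theta_m:=\{(\beta,p)\ne(\tfrac12,2):\ m\text{ is the unique maximizer of }H_{\beta,p}\text{ on }[0,1]\}.$$
These are the sets of \cite{M}, with $p=2$ also allowed. Call a kernel \textit{regular} if all its row sums $\sum_{i_2,\ldots,i_p}W_{ii_2\ldots i_p}$ equal $1$ and all its entries are at least $cN^{1-p}$.

\begin{prop}\label{regular}
The function $H_{\beta,p}$ has at most one positive maximizer. If $(\beta,p)\in\Theta_m$, then $H_{\beta,p}''(m)<0$, and for every regular kernel, $(\beta,p)$ is stable with profile $m\bm1$.
\end{prop}

\begin{prop}\label{random}
Let $\bm W^{(p)}$ be a symmetric tensor with $0\le W_e\le CN^{1-p}$ and $\sum_eW_e\asymp N$. Let $J_e=A_e/d_p$, where the $A_e$ are independent Bernoulli variables with means $d_pW_e$, and $d_p/\log N\to\infty$. Then almost surely $\bm J^{(p)}$ is quasi-dense with kernel $\bm W^{(p)}$, and $\tau_p^2\asymp N/d_p$. Each stable $(\beta,p)$ is almost surely balanced.
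\end{prop}

The two propositions are proved in Appendices \ref{apA} and \ref{apB}.

\begin{remark}
Take random hypergraphs as in Proposition \ref{random}, with regular kernels and arbitrary dependence between different orders. For any two distinct points of $\Theta_m$, Theorem \ref{main} gives, almost surely,
$$\log\frac1{\err(\theta,\theta')}\asymp1+\frac N{\min\{d_p,d_q\}} .$$
Impossibility on $\Theta_m$ therefore holds as soon as both degrees are of order at least $N$, while the pair can be told apart if one of them is $o(N)$. The impossibility results of \cite{M} are the case $W_e=N^{1-p}$ and $d_p=\alpha N^{p-1}$, with $\alpha\in(0,1]$ fixed.
\end{remark}

\section{Exact Error in Erd\H{o}s-R\'enyi Models}
In this section $J_e=A_e/d_p$, where the $A_e$ are Bernoulli variables with mean $\alpha_p=\alpha_p(N)\in(0,1]$, independent over all tuples and orders. We assume only that $d_p:=\alpha_pN^{p-1}\to\infty$. The choice $\alpha_p=1$ is the Curie-Weiss model. Fix $m\in[0,1)$, and put
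$$\lambda_p:=(1-\alpha_p)N/d_p,\qquad v_p:=(1-m^{2p})\lambda_p .$$

\begin{theorem}\label{er}
The following limits hold in probability over the hypergraphs.
\begin{enumerate}
\item[(a)] Let $\mathcal T\subset\Theta_m$ be finite, and suppose that $v_r\to v_r^*<\infty$ for each order $r$ occurring in $\mathcal T$. Then $\err(\mathcal T)$ converges to the smallest average error in the experiment where, under $(\beta,p)$, one observes independent variables
$$\sigma,\qquad Z_0\sim N\big(0,|H_{\beta,p}''(m)|^{-1}\big),\qquad Z_r\sim N\big(\beta\sqrt{v_p^*}\,\bm1_{\{r=p\}},1\big).$$
Here $\sigma$ is a uniform sign if $m>0$ and $p$ is even, and $\sigma=1$ otherwise.
\item[(b)] Let $\theta=(\beta,p)$ and $\theta'=(\gamma,q)$ be distinct points of $\Theta_m$. Put $\Lambda_N:=\beta^2v_p+\gamma^2v_q$ if $p\ne q$, and $\Lambda_N:=(\beta-\gamma)^2v_p$ if $p=q$. If $\Lambda_N\to\infty$, then
$$\frac1{\Lambda_N}\log\frac1{\err(\theta,\theta')}\longrightarrow\frac18 .$$
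\end{enumerate}
In particular, for distinct $\theta,\theta'\in\Theta_m$, we have $\err(\theta,\theta')\to0$ if and only if $\min\{\alpha_pN^p,\alpha_qN^q\}=o(N^2)$.
\end{theorem}

\begin{proof}
Write $\mathbf E$ for expectation over the hypergraphs. Here $\Omega=\{m\bar x\ge0\}$, where $\bar x$ is the average spin, and
$$R_p(\bm x)=\frac1{d_p}\sum_e(A_e-\alpha_p)x_e,\qquad \mathbf E[R_p(\bm x)R_p(\bm x')]=\lambda_p\Big(\frac{\langle\bm x,\bm x'\rangle}N\Big)^p .$$
By Bernstein's inequality and a union bound, $\max_{\bm x}|R_p(\bm x)|\le CN/\sqrt{d_p}=o(N)$ with probability tending to one.

Let $H$ be a convex combination of finitely many $H_\theta$ with $\theta\in\Theta_m$. On $\{y\in[-1,1]:my\ge0\}$ it has the unique maximizer $m$, and $H''(m)<0$ by Proposition \ref{regular}. Stirling's formula and Laplace's method give
\begin{equation}\label{laplace}
2^{-N}\sum_{\bm x\in\Omega}e^{N(H+I)(\bar x)}=\frac{(1+o(1))\,e^{NH(m)}}{\sqrt{(1-m^2)|H''(m)|}},
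\end{equation}
and the terms with $|\bar x-m|>\varepsilon$ form an exponentially small fraction of this sum. Adding $o(N)$ to a Hamiltonian preserves exponential smallness. So with probability tending to one, up to $e^{-cN}$ in total variation, $\bm X\sim\p_\theta$ is the product of $\sigma$ and an independent sample from $\p_\theta^+:=\p_\theta(\cdot\mid\Omega)$. For odd $p$ and $m>0$, this uses $H_\theta\le0<H_\theta(m)$ on $[-1,0]$.

(a) Let $\Q:=\Q_{m\bm1}$. The density of $\p^+_\theta$ with respect to $\Q$ is $Y_\theta/\e_\Q Y_\theta$, where
$$Y_\theta:=L_\theta e^{\beta R_p},\qquad L_\theta:=\bm1_\Omega\exp\big\{N\beta\big(\bar x^p-m^p-pm^{p-1}(\bar x-m)\big)\big\}.$$
Under $\Q$, the variable $T:=\sqrt N(\bar X-m)$ converges in law to $N(0,1-m^2)$, and $L_\theta=\exp\{\frac12\beta p(p-1)m^{p-2}T^2\}+o_P(1)$. By \eqref{laplace}, the mean of $L_\theta$ converges to the mean of its limit, so $L_\theta$ is uniformly integrable. Since $\mathbf Ee^{2\beta R_p(\bm x)}\le e^{4\beta^2\lambda_p}$ for every $\bm x$, the variables $Y_\theta$ are uniformly integrable under the joint law of the hypergraphs and $\bm X\sim\Q$.

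Let $\bm X^1,\bm X^2,\ldots$ be independent samples from $\Q$. For $a\ne a'$, the overlap $\langle\bm X^a,\bm X^{a'}\rangle/N$ tends to $m^2$. Condition on these samples and apply Lindeberg's theorem, noting that the summands of $R_r$ are bounded by $1/d_r$. We find that the variables $R_r(\bm X^a)$ converge jointly in law to $V_r+\sqrt{v_r^*}\,Z_r^a$. Here the $V_r$ are Gaussian, the $Z_r^a$ are standard Gaussian, and all of them are independent of one another and of the limits of the $T(\bm X^a)$.

By uniform integrability, $k^{-1}\sum_{a\le k}Y_\theta(\bm X^a)$ approximates $\e_\Q Y_\theta$ in $L^1$ as $k\to\infty$, uniformly in $N$. So the normalizing constants converge jointly with the $Y_\theta(\bm X^a)$, and the factor $e^{\beta V_p}$ cancels in the ratio. Thus the vectors $(Y_\theta(\bm X^a)/\e_\Q Y_\theta)_{\theta\in\mathcal T}$, $a=1,2$, converge to two independent copies of the vector of likelihood ratios of $(Z_0,(Z_r)_r)$, taken with respect to the product of $N(0,1-m^2)$ and standard Gaussians.

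Because the two copies are independent, the law of this vector given the hypergraphs converges weakly, in probability, to the same limit. Its coordinates are non-negative and have mean one both before and after the limit, so the expectations of Lipschitz functions converge as well. Writing $\pi_\theta$ for the law of $\sigma$, we apply this to
$$|\mathcal T|\,(1-\err(\mathcal T))=\sum_{\sigma=\pm1}\e_\Q\max_{\theta\in\mathcal T}\frac{\pi_\theta(\sigma)Y_\theta}{\e_\Q Y_\theta}+o_P(1),$$
which proves (a).

(b) We use an interpolation in the disorder, as is standard for spin glasses. For $s,t\in[0,1]$, let $a_r:=(1-t)\beta\bm1_{\{r=p\}}+t\gamma\bm1_{\{r=q\}}$ and
$$\Psi(s,t):=\log\sum_{\bm x\in\Omega}\exp\Big\{\sum_ra_r\big(N\bar x^r+sR_r(\bm x)\big)\Big\}.$$
Denote the corresponding Gibbs average by $\langle\cdot\rangle$. Changing $A_e$ from $0$ to $1$, for a tuple $e$ of length $r$, increases $\langle x_e\rangle$ by $sa_rd_r^{-1}\{1-\langle x_e\rangle^2+O(1/d_r)\}$. Hence
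$$\frac{\partial}{\partial s}\mathbf E\Psi(s,t)=\sum_r\frac{a_r}{d_r}\sum_{e\in[N]^r}\mathbf E\big[(A_e-\alpha_r)\langle x_e\rangle\big]=s\sum_ra_r^2\lambda_r\big\{1-\mathbf E\langle\omega^r\rangle+o(1)\big\},$$
where $\omega$ is the overlap of two independent Gibbs samples.

At $s=0$, the event $|\omega-m^2|>\varepsilon$ has exponentially small probability. This follows from the concentration of $\bar x$ and Hoeffding's inequality for sampling without replacement. Since $\max|R_r|=o(N)$ with probability tending to one, we get $\mathbf E\langle\omega^r\rangle\to m^{2r}$ uniformly in $s$. By \eqref{laplace}, $\Psi(0,t)$ is affine in $t$ up to $O(1)$. By the Efron-Stein inequality, $\Psi(1,t)$ has variance at most $\sum_ra_r^2\lambda_r=O(\Lambda_N)$. So for each $t$,
\begin{equation}\label{hell}
\begin{aligned}
\log\sum_{\bm x\in\Omega}\p_\theta^+(\bm x)^{1-t}\,\p_{\theta'}^+(\bm x)^t&=\Psi(1,t)-(1-t)\Psi(1,0)-t\Psi(1,1)\\
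&=-\tfrac12t(1-t)\Lambda_N+o_P(\Lambda_N).
\end{aligned}
\end{equation}

Let $\zeta:=\log(\p_{\theta'}^+/\p_\theta^+)$, and let $\nu\propto\sqrt{\p_\theta^+\p_{\theta'}^+}$. Taking $t=\frac12$ in \eqref{hell} gives
$$\sum_{\bm x}\min\{\p_\theta^+,\p_{\theta'}^+\}=e^{-\Lambda_N/8+o_P(\Lambda_N)}\,\e_\nu e^{-|\zeta|/2}.$$
Taking $t=\frac12\pm u$ and using Markov's inequality gives $\nu(|\zeta|>u\Lambda_N)\le2e^{-u^2\Lambda_N/2+o_P(\Lambda_N)}$ for every small $u>0$. Hence $\e_\nu e^{-|\zeta|/2}=e^{o_P(\Lambda_N)}$. Passing from $\p^+$ back to $\p$ changes the sum of minima by a bounded factor and an additive $O(e^{-cN})$. This is negligible because $\Lambda_N=o(N)$, so (b) follows.

Finally, $\Lambda_N\to\infty$ if and only if $\min\{d_p,d_q\}=o(N)$. If this fails, then (a) applies along a subsequence, and its limit is positive.
\end{proof}

\section{Estimating $p$ at Every Known $\beta$}
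Following \cite{M}, define $\beta^*(p):=\sup\{\beta>0:\max_{[0,1]}H_{\beta,p}=0\}$ and
$$L_\beta:=\{p\ge2:\beta^*(p)<\beta\},\qquad U_\beta:=\{p\ge2:\beta^*(p)>\beta\}.$$
For $p\in L_\beta$, let $m_*(\beta,p)\in(0,1)$ be the maximizer of $H_{\beta,p}$ on $[0,1]$, which is unique by Proposition \ref{regular}. The exceptional set $\Xi_0$ of \cite{M} consists of those $\beta$ for which two orders in $L_\beta$ have the same maximizer. As a simpler version of the estimator in \cite{M}, let $\hat p$ minimize $\big||\bar X|-m_*(\beta,q)\big|$ over $q\in L_\beta$ with $q\le N$.

\begin{theorem}\label{known}
For every $\beta>0$, the map $p\mapsto m_*(\beta,p)$ is strictly increasing on $L_\beta$. In particular, $\Xi_0=\emptyset$. If the tensors are quasi-dense with regular kernels, as in the Curie-Weiss model, then for every $\beta>0$ and $p\in L_\beta$ there is $c>0$ such that $\p_{\beta,p}(\hat p\ne p)\le e^{-cN}$ for all large $N$.
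\end{theorem}

\begin{proof}
Let $p<q$ belong to $L_\beta$, and put $m:=m_*(\beta,q)$. Since $H_{\beta,q}'(m)=0$ and $H_{\beta,q}(m)>0$, we have $m\tanh^{-1}(m)/q=\beta m^q>I(m)\ge m^2/2$. The power series of $\tanh^{-1}$ then gives
$$q<\frac{2\tanh^{-1}(m)}m\le2+\frac{2m^2}{3(1-m^2)} .$$
If $m\le1-1/q$, then $m^2/(1-m^2)\le(q-1)^2/(2q-1)<(q-1)/2$, and so $q<5/2$. This is impossible because $q\ge3$. Hence $m>1-1/q$.

For $y\in[m,1]$ and $2\le j\le q$, it follows that $jy^{j-1}>(j-1)y^{j-2}$. Thus $H_{\beta,q}-H_{\beta,p}=\beta(y^q-y^p)$ has positive derivative on $[m,1]$. Consequently $H_{\beta,p}'(m)<0$, and for $y>m$,
$$H_{\beta,p}(y)-H_{\beta,p}(m)<H_{\beta,q}(y)-H_{\beta,q}(m)\le0 .$$
So $m_*(\beta,p)<m$, as claimed.

Every term of a strictly increasing sequence is at positive distance from the set of the other terms. Hence there is $\varepsilon>0$ such that $\hat p=p$ whenever $N\ge p$ and $\big||\bar X|-m_*(\beta,p)\big|<\varepsilon$. By Proposition \ref{regular} and Lemma \ref{conc} (with $\theta'=\theta$), this event has probability at least $1-e^{-cN}$.
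\end{proof}

\begin{remark}
For regular kernels, every $(\beta,p)$ with $p\in U_\beta$ is stable with profile $0$. It is also balanced if $J_e=0$ whenever $e$ has a repeated index, because then $F_p$ has variance $\tau_p^2$ and $G_p$ has variance $O(1)$ under the uniform measure. For such quasi-dense tensors, Theorem \ref{main}(c) shows that $p$ is estimable on $U_\beta$ if and only if $\tau_p+\tau_q\to\infty$ for all distinct $p,q\in U_\beta$.
\end{remark}

Our results exclude parameters at which the mean-field optimizer is degenerate, or at which phases not related by a global sign coexist. The curvature bound \eqref{curv} or the reduction to one phase fails there.
\vspace{0.1in}

\noindent\textbf{Open Problem:} Determine the order of $\log(1/\err(\theta,\theta'))$ for quasi-dense tensors when $\theta$ is not stable.

\appendix
\section{Proof of Proposition \ref{regular}}\label{apA}
Write $H:=H_{\beta,p}$. On $(0,1)$ we have $H'(y)=y^{p-1}\{\beta p-\chi(y)\}$, where $\chi(y):=\sum_{k\ge0}y^{2k+2-p}/(2k+1)$ is strictly convex as a function of $\log y$. So $\{H'>0\}$ is an interval, possibly empty, and a positive local maximizer must be its right endpoint. At that point $\chi'>0$ by convexity, and hence $H''<0$. If $(\beta,p)\in\Theta_0$, then $H''(0)=-1$ for $p\ge3$, and $H''(0)=2\beta-1<0$ for $p=2$.

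Let $(\beta,p)\in\Theta_m$. The maximizers of $H$ on $[-1,1]$ are $\pm m$ for even $p$, and $m$ alone for odd $p$. They are non-degenerate, so $H(m)-H(y)$ is at least a constant times the squared distance from $y$ to this set.

Choose a constant $\kappa\in(0,1]$ with $W_e\ge\kappa N^{1-p}$. The tensor $\bm W^{(p)}-\kappa N^{1-p}$ is symmetric and non-negative, with row sums $1-\kappa$. The AM-GM inequality gives $G_p(\bm y)\le\kappa N\bar y^p+(1-\kappa)\sum_i|y_i|^p$. Since $I''\ge1$, we also have $\sum_iI(y_i)\ge NI(\bar y)+\frac12|\bm y-\bar y\bm1|^2$. Therefore
$$\mathcal H_\theta(\bm y)\le\kappa\Big\{NH(\bar y)-\frac12|\bm y-\bar y\bm1|^2\Big\}+(1-\kappa)\sum_iH(|y_i|).$$
Now use $H(|y_i|)\le H(m)$, $\mathcal H_\theta(m\bm1)=NH(m)$ and $|\bm y\mp m\bm1|^2=|\bm y-\bar y\bm1|^2+N(\bar y\mp m)^2$ to obtain \eqref{stable}. \qed

\section{Proof of Proposition \ref{random}}\label{apB}
Write $d:=d_p$ and $R:=R_p=d^{-1}\sum_e(A_e-\mathbf EA_e)x_e$. All exceptional probabilities below are summable in $N$, so the Borel-Cantelli lemma applies.

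By Chernoff's bound, each vertex lies in $O(d)$ of the tuples with $A_e=1$, which gives the bound on the row sums. Likewise, the number $n$ of such tuples with distinct indices is of order $dN$. Since $n\le d^2\tau_p^2\le p!\,n$, we get $\tau_p^2\asymp N/d$.

For $\bm x,\bm y,\bm z\in\{-1,1\}^N$, each of $R(\bm x)$, $\langle\bm y,\nabla R(\bm x)\rangle$ and $\bm y^\top\nabla^2R(\bm x)\bm z$ is a sum of independent centered terms of size $O(1/d)$, with total variance $O(N/d)$. By Bernstein's inequality and a union bound over the $8^N$ triples, all of them are $O(N/\sqrt d)$. By linearity this extends to $\bm y,\bm z\in[-1,1]^N$. Since the coordinates of $\nabla R$ are bounded, the first two terms in \eqref{qd} tend to zero.

For the third term, let $E_e$ be the adjacency matrix of the clique on the vertices of $e$, and let $B:=d^{-1}\sum_eA_eE_e$. Then $|\partial_{ij}R|\le B_{ij}+\mathbf EB_{ij}$ and $\mathbf EB_{ij}=O(1/N)$. The matrix Bernstein inequality \cite[Theorem 1.4]{Tropp} states that for independent centered symmetric $N\times N$ matrices with $\|Y_e\|\le L$ and $\|\sum_e\mathbf EY_e^2\|\le V$,
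$$\mathbf P\Big(\Big\|\sum_eY_e\Big\|\ge t\Big)\le2N\exp\Big\{-\frac{t^2}{2V+2Lt/3}\Big\}.$$
For $B-\mathbf EB$ we can take $L$ and $V$ of order $1/d$, so $\|B-\mathbf EB\|\to0$.

In the spirit of Kahn and Szemer\'edi \cite{FKS}, split a unit vector as $\bm u=\bm u_1+\bm u_2$, where $\bm u_2$ keeps the coordinates exceeding $T/\sqrt N$ in absolute value. Then $\bm u_2$ has $\ell^1$-norm at most $\sqrt N/T$. Split a second unit vector $\bm v$ in the same way. The bound from the union over triples gives $|\bm u_1^\top\nabla^2R\,\bm v_1|\le CT^2/\sqrt d$. By the entrywise bound on $\nabla^2R$, each of the three other terms of $\bm u^\top\nabla^2R\,\bm v$ is at most $\|B-\mathbf EB\|+C/T$ in absolute value. Letting $N\to\infty$ and then $T\to\infty$ proves \eqref{qd}.

It remains to bound $Z:=\Var_{\Q_{\bm m}}(R)^{1/2}$. The profile $\bm m$ depends only on the kernel, so it is not random, and $\mathbf EZ^2\le CN/d$. Moreover,
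$$Z=\sup_g\sum_e\frac{A_e-\mathbf EA_e}{d}\operatorname{Cov}_{\Q_{\bm m}}(g,x_e),$$
where $g$ ranges over a countable dense set of functions with variance one. Disjoint tuples are uncorrelated under $\Q_{\bm m}$, so the covariance matrix of $(x_e)_e$ has norm $O(N^{p-1})$. Hence each sum in the supremum has variance at most $V=O(1/d)$, and its terms are bounded by $L=1/d$. For a supremum of sums of independent centered terms with these two bounds, Talagrand's inequality in the form \cite[Theorem 1.1]{KR} states that
$$\mathbf P(Z\ge\mathbf EZ+t)\le\exp\Big\{-\frac{t^2}{2V+4L\,\mathbf EZ+3Lt}\Big\}.$$
With $t=1+\mathbf EZ$, the right-hand side is at most $e^{-cd}$. Thus $Z^2=O(1+N/d)=O(1+\tau_p^2)$ almost surely, and $(\beta,p)$ is balanced. \qed

\end{document}
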